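# The Critical Margin for Boosting with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

In standard classification, any positive margin for an ensemble of base functions is enough for boosting to succeed. We ask whether this remains true when the target is a pair of ensembles, a predictor and a rejector, and show that it does not. For weak learners that combine $k$ base functions, there is a critical margin $\rho_k$. Above it, a simple algorithm approaches the Bayes loss with a number of calls independent of the size $N$ of the base class. Below it, every booster needs $\Omega(N)$ calls in the worst case to improve on always abstaining, and no convex surrogate can improve on a constant. We prove that

$$\rho_1=\frac13,\qquad \rho_2=\frac1{11+8\sqrt2},\qquad \rho_k=e^{-(\pi/\sqrt2+o(1))k}.$$

The proof uses amoebas of plane curves, theta functions and optimal transport. It also shows that the intersection of two majorities on $n$ bits has threshold degree $(\sqrt2/\pi+o(1))\log n$, sharpening the known $\Theta(\log n)$ for this problem of Minsky and Papert.

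## 1 Introduction

A classifier with a reject option may decline to label a point and pay a cost $c$ instead. The classical method declines when the score of the predictor is small [1]. Cortes, DeSalvo and Mohri [6] observed that this can be too rigid. In their motivating example, labels are unpredictable in a region away from the decision boundary, and no threshold on the confidence of the best linear predictor isolates that region. They therefore learn two ensembles, a predictor $h$ and a rejector $r$. They prove margin bounds for such pairs and train them with a boosting algorithm, BA.

Margins play a second role in ordinary boosting. If some convex combination of base functions has a positive margin, then every reweighting of the data admits a base function with an edge, and AdaBoost finds an accurate classifier [9]. This suggests a question that, to our knowledge, has not been raised: *how large must the margin of a predictor–rejector pair be for boosting to match its loss?*

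We answer it in a setting modeled on the example of [6]: labels are deterministic where the target predicts and are fair coin flips where it abstains. For confidence-based targets, stumps suffice at every positive margin. With a separate rejector, they suffice exactly when the margin exceeds $1/3$. At a small margin $\rho$, the weak learner must combine $(\sqrt2/\pi+o(1))\log(1/\rho)$ base functions, and that many are enough.

The problem reduces to finding the least degree of a polynomial that separates one quadrant from the other three. Its discrete version is the threshold degree of the intersection of two majorities. Minsky and Papert [18] proved that this degree is unbounded. Beigel, Reingold and Spielman [2] gave an upper bound of $O(\log n)$, and Sherstov [24], improving on [21], proved a lower bound of the same order. The bounds of [2, 24] pass through rational approximation in one variable and lose constant factors. We work directly in two variables and obtain the exact constant. Appendix A discusses other related work.

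The paper is structured as follows. Section 2 defines the model. Section 3 states the dichotomy, gives the critical margins, and draws the consequences for convex surrogates and threshold degree. Section 4 presents the algorithm, and Section 5 solves the cases $k=1$ and $k=2$. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Abstention model with a margin

Let $\mathcal D$ be a distribution over $\mathcal X\times\{-1,+1\}$, let $\mu(x)=\mathbb E[y\mid x]$, and fix $c\in(0,\frac12)$. As in [6], the expected loss of a pair of real-valued functions is

$$R(h,r)=\mathbb E\big[1_{yh(x)\le0}1_{r(x)>0}+c\,1_{r(x)\le0}\big].$$

We write $R^*$ for its infimum over all measurable pairs. Logarithms are natural.

Let $\mathcal B$ be a set of $N$ base functions $\mathcal X\to\{-1,+1\}$, such as threshold tests on features, and let $\mathcal F$ be the convex hull of $\mathcal B\times\mathcal B$. For $\rho\in(0,1]$, define the rectangles

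$$K_1=[\rho,1]^2,\qquad K_{-1}=[-1,-\rho]\times[\rho,1],\qquad K_0=[-1,1]\times[-1,-\rho].$$

We say that $\mathcal D$ *has margin* $\rho$ if there is a pair $(h^*,r^*)\in\mathcal F$ such that, almost surely,

$$\mu(x)\in\{-1,0,1\}\quad\text{and}\quad (h^*(x),r^*(x))\in K_{\mu(x)}.$$

That pair is then Bayes optimal, and $R^*=c\,\mathbb P[\mu=0]$. Nothing is required of $h^*$ on rejected points.

### 2.2 Weak learners and boosters

A *table of order* $k$ consists of $k$ base functions, not necessarily distinct, and a map $\tau:\{\pm1\}^k\to\{-1,0,1\}$. It computes $g(x)=\tau(b_1(x),\dots,b_k(x))$, where $0$ stands for abstention. Tables of order one are abstention stumps on binary features. The set $\mathcal G_k$ of tables has $3^{2^k}N^k$ elements, and its linear span contains all decision trees of depth $k$ over $\mathcal B$.

A *booster of order* $k$ is a possibly randomized algorithm that receives the labels of an i.i.d. sample and makes adaptive calls of two kinds.

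- It may submit arbitrary costs $C_i:\{-1,0,1\}\to\mathbb R$, one function per example, and receive the table minimizing $\sum_iC_i(g(x_i))$. Ties are broken by a fixed order.
- It may look up $k$ base functions of its choice.

Either call *reveals* the $k$ base functions involved, together with their values on the whole sample. The output $(h,r)$ may be any function of the revealed base functions. Running time is unrestricted.

## 3 Theoretical analysis

### 3.1 Critical margins

A real polynomial $P(u,v)$ is a *separator at margin* $\rho$ if $P>0$ on $K_1$ and $P<0$ on $K_{-1}\cup K_0$. It is then a separator at every larger margin. Define

$$\rho_k=\inf\{\rho:\text{there is a separator of total degree at most }k\text{ at margin }\rho\}.$$

**Theorem 1** (Dichotomy). *Fix $k\ge1$, $\rho\in(0,1]$ and $c\in(0,\frac12)$. All constants below depend only on $k$ and $\rho$.*

*(a) Suppose $\rho>\rho_k$, and let $\epsilon,\delta\in(0,\frac12)$. There is a booster of order $k$ using $O(\epsilon^{-2})$ calls and $O(\epsilon^{-4}\log\frac N{\epsilon\delta})$ examples which, for every $\mathcal B$ of size $N$ and every $\mathcal D$ of margin $\rho$, achieves $R(h,r)\le R^*+\epsilon$ with probability at least $1-\delta$.*

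*(b) Suppose $\rho<\rho_k$. There are a constant $C$ and, for infinitely many $N$, a class $\mathcal B$ of size $N$ with the following property. For every booster of order $k$ making at most $T$ calls, with any sample size, there is a distribution of margin $\rho$ with $R^*\le2c^2$ on which $R(h,r)\ge c$ with probability at least $1-CT/N$.*

Part (a) is proved in Section 4 and part (b) in Appendix D. The loss $c$ is that of abstaining everywhere, so the failure does not fade as $\rho$ approaches $\rho_k$. The order $\Omega(N)$ is optimal: after $\lceil N/k\rceil$ lookups, a booster can simulate a weak learner of any order.

Our main result locates the transition.

**Theorem 2** (Critical margins). *We have $\rho_1=1/3$ and $\rho_2=1/(11+8\sqrt2)$. Moreover, $\rho_k\ge e^{-\pi k/\sqrt2}$ for every $k$, and*

$$\lim_{k\to\infty}\frac1k\log\frac1{\rho_k}=\frac\pi{\sqrt2}.$$

The exact values are derived in Section 5, the inequality in Appendix B, and the matching construction in Appendix C.

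The constant comes from comparing two areas. A separator is negative in an odd number of quadrants. This forces it to have a complex zero with any prescribed moduli in $[\rho,1]^2$. In logarithmic coordinates, these moduli fill a square of area $\log^2(1/\rho)$, whereas the zeros of a polynomial of degree $k$ cover an area of at most $\pi^2k^2/2$. To approach equality, we choose the coefficients using an optimal transport map from the triangle of exponents onto the square.

### 3.2 Convex surrogates

Below the critical margin, minimizing a convex surrogate does not help, however many rounds are used.

**Theorem 3.** *Let $\rho<\rho_k$ and $c\in(0,\frac12)$. There are a class $\mathcal B$ and a distribution of margin $\rho$ with $R^*\le2c^2$ such that, for every loss $\ell(u,v,y)$ convex in $(u,v)$ and all $h,r\in\operatorname{span}\mathcal G_k$,*

$$\mathbb E\,\ell(h(x),r(x),y)\ \ge\ \mathbb E\,\ell(\mathbb Eh,\mathbb Er,y).$$

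*If $\ell$ is strictly convex, then every minimizer over the span is almost surely constant and has $R(h,r)\ge c$.*

The proof is in Appendix D. The calibrated loss $e^{a(r-yh)}+ce^{-br}$ of [6] is strictly convex. The theorem therefore applies to it, both for abstention stumps and for the ternary trees suggested in [6], at depth $k$.

### 3.3 Intersection of two majorities

Let $d(n)$ be the least degree of a polynomial on $\{\pm1\}^n\times\{\pm1\}^n$ that is positive when both blocks have a positive sum and negative otherwise.

**Theorem 4.** *As $n\to\infty$, $d(n)=\big(\frac{\sqrt2}\pi+o(1)\big)\log n$. For every $n$,*

$$\log n\le\frac\pi{\sqrt2}\,d(n)+\log(d(n)+1)+8.\tag{1}$$

The proof is in Appendix B. In particular, (1) gives a short new proof of the $\Omega(\log n)$ bound of [24].

## 4 Boosting algorithm

### 4.1 Weak learning condition

We will use the following condition, for some $\gamma>0$.

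> **(W)** For each $s\in\{-1,1\}$ there is $p_s\in\operatorname{conv}\mathcal G_k$ such that, almost surely, $p_s\ge\gamma$ where $\mu=s$ and $p_s\le-\gamma$ where $\mu\ne s$.

Suppose $\mathcal D$ has margin $\rho>\rho_k$. Take a separator $P$ of degree at most $k$, scaled so that the absolute values of its coefficients sum to one. Let $\gamma$ be the minimum of $|P|$ on the three rectangles. Each monomial in $h^*,r^*$ of degree at most $k$ is a convex combination of products of at most $k$ base functions. Such products and their negatives are tables. Thus $p_s=P(sh^*,r^*)$ satisfies (W), with $\gamma$ depending only on $k$ and $\rho$.

For comparison, consider a confidence-based target with threshold $\theta\in[0,1]$. Here $h^*\in\operatorname{conv}\mathcal B$ satisfies $\mu h^*\ge\theta+\rho$ where $\mu=\pm1$, and $|h^*|\le\theta-\rho$ where $\mu=0$. Then $p_s=(sh^*-\theta)/2$ satisfies (W) with $k=1$ and $\gamma=\rho/2$, for every $\rho>0$. The critical margin is therefore caused by the separate rejector.

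### 4.2 Algorithm and guarantee

The algorithm fits the residual separately on the two sides of its current decision boundary. Set

$$\sigma=\gamma\epsilon/6,\qquad T=\lceil\sigma^{-2}\rceil,\qquad m=\lceil8\sigma^{-2}\log(2T|\mathcal G_k|^2/\delta)\rceil.$$

Start with $f=0$ and repeat the following at most $T$ times.

1. Take $m$ unused examples, with empirical mean $\widehat{\mathbb E}$. Let $A_1=\{f\ge0\}$ and $A_{-1}=\{f<0\}$.
2. For $s=\pm1$, obtain the table $g_s$ maximizing $\widehat{\mathbb E}[1_{A_s}(y-f)g_s]$. Let $g$ equal $g_s$ on $A_s$.
3. If $\widehat{\mathbb E}[(y-f)g]\le2\sigma$, stop. Otherwise replace $f$ by $f+\sigma g$, clipped to $[-1,1]$.

Return $(h,r)=(f,|f|-\frac12)$.

**Theorem 5.** *If $\mu$ takes values in $\{-1,0,1\}$ and (W) holds, then $R(h,r)\le R^*+\epsilon$ with probability at least $1-\delta$.*

*Proof.* In a given round, call a function *admissible* if it agrees with a table on each of $A_1$ and $A_{-1}$. Let $e(g)=\mathbb E[(\mu-f)g]$. There are at most $|\mathcal G_k|^2$ admissible functions, and $|(y-f)g|\le2$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every admissible $g$ in every round satisfies $|\widehat{\mathbb E}[(y-f)g]-e(g)|\le\sigma$. Assume this event.

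At an update, $e(g)>\sigma$. Clipping does not increase $|\mu-f|$, so $\mathbb E(\mu-f)^2$ decreases by at least $2\sigma e(g)-\sigma^2>\sigma^2$. Its initial value is at most one. Hence the stopping condition is met within $T$ rounds.

At that time $e(g)\le3\sigma$ for every admissible $g$, and so for every convex combination of them. One such combination is the function $g^*$ equal to $p_1$ on $A_1$ and to $-p_{-1}$ on $A_{-1}$. On $A_1$, the residual $\mu-f$ is non-negative if $\mu=1$ and non-positive otherwise. On $A_{-1}$, it is non-positive if $\mu=-1$ and positive otherwise. Thus $(\mu-f)g^*\ge\gamma|\mu-f|$ almost surely, and $\mathbb E|\mu-f|\le3\sigma/\gamma=\epsilon/2$.

The output makes the Bayes decision wherever $|\mu-f|<\frac12$. By Markov's inequality, the remaining points have probability at most $\epsilon$. ∎

Together with Section 4.1, this proves Theorem 1(a).

## 5 Examples

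### 5.1 Stumps

For $\rho>\frac13$, the polynomial $u+v-\frac23$ is a separator. For $\rho=\frac13$, the point $(\frac13,\frac13)\in K_1$ is the midpoint of $(-\frac13,1)\in K_{-1}$ and $(1,-\frac13)\in K_0$, so there is no affine separator. Thus $\rho_1=\frac13$.

These points give a hard instance with six binary features. Let $h^*$ be the average of the first three features and $r^*$ the average of the last three. Draw $(h^*,r^*)$ from the table below, and then draw the features uniformly subject to these averages.

| $(h^*,r^*)$ | Probability | Label |
|---|---|---|
| $(1/3,\ 1/3)$ | $0.6$ | $+1$ |
| $(-1/3,\ 1)$ | $0.1$ | $-1$ |
| $(1,\ -1/3)$ | $0.3$ | fair coin |

Given either label, each of the first three features has mean $7/15$ and each of the others has mean $1/5$. Every stump is therefore independent of the label. For $c=\frac14$, the Bayes loss is $0.075$, while the best constant decision has loss $0.25$.

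### 5.2 Tables of order two

Let $\rho<1$, and write

$$s=u+v,\qquad a=\frac{1-\rho}{3+\rho},\qquad q(s)=a(s+2)(s-2\rho),\qquad w(s)=(s+2\rho)^2-q(s).$$

The quadratic $w$ has positive leading coefficient and discriminant $4a^2(1-22\rho-7\rho^2)$. The discriminant vanishes at $\bar\rho=1/(11+8\sqrt2)\approx0.0448$.

Suppose $\rho>\bar\rho$, so that $w>0$ everywhere, and let $P=q(s)-(u-v)^2$.

- On $K_1$, we have $|u-v|\le\min(s-2\rho,1-\rho)$. Also $q(s)\ge(s-2\rho)^2$ for $2\rho\le s\le1+\rho$, and $q(s)\ge(1-\rho)^2$ for larger $s$. Thus $P\ge0$.
- On $K_{-1}\cup K_0$, we have $|u-v|\ge s+2\rho$. If $s\ge0$, then $P\le-w(s)<0$. If $s<0$, then $P\le q(s)\le0$.

By compactness, $P+\varepsilon s$ is a separator for small $\varepsilon>0$.

Now suppose $\rho=\bar\rho$, and let $s_0\approx0.306$ be the double root of $w$. The four points

$$(-1,-1),\qquad(\rho,\rho),\qquad(-\rho,s_0+\rho),\qquad(\rho,1)$$

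satisfy $(u-v)^2=q(s)$ and have increasing values of $s$. A separator $P$ has signs $-,+,-,+$ at these points, and also at the points with $u$ and $v$ exchanged. If $\deg P\le2$, then $P(u,v)+P(v,u)=q_1(s)+b(u-v)^2$ with $\deg q_1\le2$ and $b\in\mathbb R$. The quadratic $q_1+bq$ would then change sign three times, which is impossible. Thus $\rho_2=\bar\rho$.

## 6 Conclusion

A separate rejector changes what a margin guarantees. Boosting with weak learners of order $k$ succeeds above $\rho_k$ and fails below it, and we determined $\rho_1$, $\rho_2$ and the exact exponential rate. The negative results concern boosters and convex surrogates; they are not running-time lower bounds for arbitrary algorithms. The positive result assumes that labels are either clean or pure noise, and it concerns the algorithm of Section 4 rather than BA. It remains open whether $\rho_ke^{\pi k/\sqrt2}$ converges.

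## References

[1] P. Bartlett and M. Wegkamp. Classification with a reject option using a hinge loss. *JMLR*, 2008.

[2] R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *JCSS*, 1995.

[3] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.

[4] M. Bun and M. Juvekar. UPP$^{cc}$ is not closed under intersection. arXiv:2610.37634, 2026.

[5] L. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 1992.

[6] C. Cortes, G. DeSalvo and M. Mohri. Boosting with abstention. *NIPS*, 2016.

[7] G. De Philippis and A. Figalli. The Monge–Ampère equation and its link to optimal transportation. *Bull. Amer. Math. Soc.*, 2014.

[8] I. Diakonikolas, M. Ma, L. Ren and C. Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. *COLT*, 2025.

[9] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

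[10] J. Friedman. Greedy function approximation: a gradient boosting machine. *Ann. Statist.*, 2001.

[11] Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[12] I. Itenberg and O. Viro. Patchworking algebraic curves disproves the Ragsdale conjecture. *Math. Intelligencer*, 1996.

[13] R. Kenyon, A. Okounkov and S. Sheffield. Dimers and amoebae. *Ann. of Math.*, 2006.

[14] A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 2008.

[15] P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.

[16] A. Mao, M. Mohri and Y. Zhong. Predictor-rejector multi-class abstention: theoretical analysis and algorithms. *ALT*, 2024.

[17] G. Mikhalkin and H. Rullgård. Amoebas of maximal area. *IMRN*, 2001.

[18] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

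[19] H. Mozannar, H. Lang, D. Wei, P. Sattigeri, S. Das and D. Sontag. Who should predict? Exact algorithms for learning to defer to humans. *AISTATS*, 2023.

[20] C. Ni, N. Charoenphakdee, J. Honda and M. Sugiyama. On the calibration of multiclass classification with rejection. *NeurIPS*, 2019.

[21] R. O'Donnell and R. Servedio. New degree bounds for polynomial threshold functions. *STOC*, 2003.

[22] P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

[23] M. Passare and H. Rullgård. Amoebas, Monge–Ampère measures, and triangulations of the Newton polytope. *Duke Math. J.*, 2004.

[24] A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 2013.

## A Extended related work

Work following [6] has studied the calibration and consistency of predictor–rejector surrogates [20, 16] and the hardness of fitting a pair of halfspaces [19]. Long and Servedio [15] showed that label noise defeats convex potential boosters. Theorem 1(b) also covers boosters with non-convex objectives and arbitrary aggregation rules. A similar model of black-box access is used in [22] for a different problem.

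Klivans and Servedio [14] use polynomials of degree $O(\log(1/\rho))$ to learn intersections of two halfspaces with a margin, and [8] gives a matching lower bound for correlational queries. Bun and Juvekar [4] recently used the fact that degree $k$ cannot separate a quadrant at margin $2^{-Ck}$, for a sufficiently large constant $C$. Appendices B and C identify the optimal asymptotic constant in that statement.

Several of our ingredients are known.

- Symmetrization and the duality between separation and moment matching are standard [18, 21, 24].
- Our algorithm combines residual fitting [10] with conditioning on the current prediction, as in multicalibration [11].
- The area inequality is from [23], and its extremal curves are the Harnack curves [17]. The signs $(-1)^{ij}$ come from the patchworking of those curves [12], and the product of four values in Lemma 6 appears in their study [13].
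- The factorization in Lemma 7 is a classical theta identity. It expresses the non-negativity of the Husimi function of a Dirac comb.

We have not found an earlier application of amoebas to threshold degree, or an earlier construction like that of Appendix C.

## B Lower bounds on the degree

The *amoeba* of a non-zero polynomial $P$ is the set of points $(\log|z|,\log|w|)$ with $z,w\in\mathbb C\setminus\{0\}$ and $P(z,w)=0$. The *Newton polygon* of $P$ is the convex hull of the exponents of its monomials. We use the following published result.

**Theorem** (Passare and Rullgård [23]). *The area of the amoeba of $P$ is at most $\pi^2$ times the area of its Newton polygon.*

For total degree at most $k$, the bound is at most $\pi^2k^2/2$.

**Lemma 6.** *Let $P$ be real and let $s,t>0$. If $P(s,t)P(-s,t)P(s,-t)P(-s,-t)<0$, then $(\log s,\log t)$ lies in the amoeba of $P$.*

*Proof.* Suppose $P$ has no zero with $|z|=s$ and $|w|=t$. By the argument principle, the number $Z$ of zeros of $P(\cdot,w)$ in $|z|<s$, counted with multiplicity, is constant on the circle $|w|=t$. For $w=\pm t$, the polynomial $P(\cdot,w)$ is real, so its non-real zeros come in conjugate pairs. Hence $P(s,w)P(-s,w)$ has sign $(-1)^Z$ for both values of $w$. The product of the four values is then positive, a contradiction. ∎

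**Proof of the inequality in Theorem 2.** A separator at margin $\rho$ satisfies the hypothesis of Lemma 6 for all $s,t\in[\rho,1]$. Its amoeba therefore contains $[\log\rho,0]^2$. If its degree is at most $k$, then $\log^2(1/\rho)\le\pi^2k^2/2$. ∎

The same argument shows that a separator of degree $d_1$ in $u$ and $d_2$ in $v$ has $\pi^2d_1d_2\ge\log^2(1/\rho)$, and so $d_1+d_2\ge\frac2\pi\log(1/\rho)$. The usual degree bound $d_1+d_2$, obtained by adding two rational approximants and clearing denominators, therefore misses the optimal constant by a factor of at least $\sqrt2$.

**Proof of Theorem 4.** For the upper bound, map each block sum $S$ to $(S-\frac12)/(n+1)$. This number is positive exactly when $S>0$, and its absolute value lies in $[\frac1{2n+2},1]$. Apply a separator at margin $\frac1{2n+2}$. By Theorem 2, its degree can be taken to be $(\sqrt2/\pi+o(1))\log n$.

It remains to prove (1), which implies the matching lower bound. Let $k=d(n)\ge1$ and $\ell=\log\frac n{k+1}$. We may assume $\ell>8$. Averaging over permutations of each block [18] gives a polynomial $P(s,t)$ of degree at most $k$. On $\{-n,-n+2,\dots,n\}^2$, it is positive when $s,t>0$ and negative otherwise.

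Equip $I=\{s:k+1\le|s|\le n\}$ with the measure $ds/|s|$, of total mass $2\ell$. For $s\in I$, let $s'$ be a nearest grid value. It has the same sign as $s$, and $|s-s'|\le1$. Call $(s,t)\in I^2$ *bad* if $P(s,t)P(s',t')\le0$. At a bad point, $P$ vanishes somewhere on the path $(s',t')\to(s,t')\to(s,t)$. There are two cases.

- The non-zero polynomial $P(\cdot,t')$ has a root within distance one of $s$. For each $t$, such values of $s$ have mass at most $2k/(k+1)\le2$.
- Otherwise $P(s,t')\neq0$, so $P(s,\cdot)$ is non-zero, and it has a root within distance one of $t$. For each $s$, such values of $t$ have mass at most $2$.

The bad points thus have mass at most $8\ell$. If $s,t\in[k+1,n]$ and none of $(\pm s,\pm t)$ is bad, then Lemma 6 applies. The amoeba therefore has area at least $\ell^2-8\ell\ge(\ell-8)^2$. Hence $\ell-8\le\pi k/\sqrt2$, which is (1). ∎

## C Construction of optimal separators

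We construct a polynomial that, near each point of a large square in logarithmic coordinates, behaves like a theta series of known sign.

### C.1 A positive theta series

For a positive definite $2\times2$ matrix $Q$ and $z\in\mathbb R^2$, define

$$\Theta(Q,z)=\sum_{\nu=(i,j)\in\mathbb Z^2}(-1)^{ij}\exp\Big(-\tfrac12(\nu-z)^\top Q(\nu-z)\Big).$$

This function is continuous in $(Q,z)$ and $2\mathbb Z^2$-periodic in $z$.

**Lemma 7.** *If $\det Q<\pi^2$, then $\Theta(Q,z)>0$ for all $z$.*

*Proof.* First consider $\det Q=\pi^2$. Write the quadratic form as $q(Y+dX)^2+\kappa X^2$, where $\kappa=\pi^2/q$. Let $z=(s,t)$ and $\iota=\sqrt{-1}$. For integer $i$ and real $w$, Poisson summation gives

$$\sum_{j\in\mathbb Z}(-1)^{ij}e^{-q(j-w)^2/2}=\sqrt{\frac{2\pi}q}\sum_{l\equiv i\ (\mathrm{mod}\ 2)}e^{-\kappa l^2/2+\iota\pi lw}.$$

Taking $w=t-d(i-s)$, multiplying by $e^{-\kappa(i-s)^2/2}$ and summing over $i$, we obtain

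$$\Theta(Q,z)=\sqrt{\frac{2\pi}q}\sum_{i\equiv l\ (\mathrm{mod}\ 2)}\exp\Big(-\frac\kappa2\big[(i-s)^2+l^2\big]+\iota\pi l\big[t-d(i-s)\big]\Big).$$

Substitute $i=a+b$ and $l=a-b$, with $(a,b)\in\mathbb Z^2$, and put $A=a-s/2$ and $B=b-s/2$. The exponent becomes

$$-\kappa(A^2+B^2)+\iota\pi t(A-B)-\iota\pi d(A^2-B^2).$$

The sum therefore factors:

$$\Theta(Q,z)=\sqrt{\frac{2\pi}q}\ \Big|\sum_{A\in\mathbb Z-s/2}e^{-(\kappa+\iota\pi d)A^2+\iota\pi tA}\Big|^2\ \ge0.$$

This is not identically zero, since for $s=0$ the inner sum is a Fourier series in $t$ with non-zero coefficients.

Now let $\det Q<\pi^2$, and set $Q_0=\pi Q/\sqrt{\det Q}$. Then $\det Q_0=\pi^2$, and $Q^{-1}-Q_0^{-1}$ is positive definite. Covariances of Gaussians add under convolution. Hence $\Theta(Q,\cdot)$ is a positive multiple of the convolution of $\Theta(Q_0,\cdot)$ with the Gaussian density of covariance $Q^{-1}-Q_0^{-1}$. It is therefore strictly positive. ∎

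### C.2 Coefficients from optimal transport

We use the existence and interior regularity of the optimal transport map between uniform measures on convex sets.

**Theorem** (Brenier [3], Caffarelli [5]; see [7]). *For non-empty bounded open convex sets $\Delta,\Omega\subset\mathbb R^2$, there is a smooth convex function $\varphi$ on $\Delta$ such that $\nabla\varphi$ is a diffeomorphism onto $\Omega$ and $\det\nabla^2\varphi=\operatorname{area}(\Omega)/\operatorname{area}(\Delta)$.*

Fix $0<\lambda<\pi/\sqrt2$. Let $\Delta=\{p:p_1,p_2>0,\ p_1+p_2<1\}$, and let $\Omega$ be an open square of side less than $\pi/\sqrt2$ containing $[-\lambda,0]^2$. The resulting $\varphi$ satisfies $0<\det\nabla^2\varphi<\pi^2$.

For $\nu=(i,j)\in n\Delta\cap\mathbb Z^2$, put $a_\nu=e^{-n^2\varphi(\nu/n)}$, and define

$$G_n(u,v)=\sum_\nu(-1)^{ij}a_\nu u^iv^j,\qquad S_n(u,v)=\sum_\nu a_\nu|u|^i|v|^j.$$

The degree of $G_n$ is at most $n$, and $|G_n|\le S_n$.

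**Lemma 8.** *There is $\theta>0$ such that, for all large $n$ and all $|u|,|v|\in[e^{-\lambda n},1]$, we have $G_n\le-\theta S_n$ if $u,v<0$, and $G_n\ge\theta S_n$ otherwise.*

*Proof.* Write $(u,v)=((-1)^\alpha e^{n\xi_1},(-1)^\beta e^{n\xi_2})$, with $\alpha,\beta\in\{0,1\}$ and $\xi\in[-\lambda,0]^2$. The point $p=(\nabla\varphi)^{-1}(\xi)$ ranges over a compact subset of $\Delta$. Define

$$Q_p=\nabla^2\varphi(p),\qquad D_p(p')=\varphi(p')-\varphi(p)-\xi\cdot(p'-p),\qquad E=e^{n^2(\xi\cdot p-\varphi(p))}.$$

The term of $G_n$ indexed by $\nu$ has absolute value $Ee^{-n^2D_p(\nu/n)}$ and sign

$$(-1)^{ij+\alpha i+\beta j}=(-1)^{\alpha\beta}(-1)^{(i+\beta)(j+\alpha)}.$$

There is $\kappa>0$, independent of $p$, such that $D_p(p')\ge\kappa|p'-p|^2$ for all $p'\in\Delta$. On a ball of fixed small radius about $p$, this follows from a uniform lower bound on the Hessian. It extends to $\Delta$, with a smaller $\kappa$, because $D_p$ increases along rays from $p$ and $\Delta$ is bounded. Consequently,

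$$e^{-n^2D_p(\nu/n)}\le e^{-\kappa|\nu-np|^2},\tag{2}$$

and $S_n/E$ is uniformly bounded.

Fix $A>0$. For large $n$, all lattice points with $|\nu-np|\le A$ lie in $n\Delta$. For these points, Taylor's theorem gives, uniformly in $p$,

$$n^2D_p(\nu/n)=\tfrac12(\nu-np)^\top Q_p(\nu-np)+O(A^3/n).$$

By (2), the contribution of the other points to $G_n/E$ tends to zero as $A\to\infty$, uniformly in $n$ and $p$. The same is true of the corresponding tail of the theta series. Letting first $n$ and then $A$ tend to infinity, we obtain, uniformly in $\xi$,

$$(-1)^{\alpha\beta}G_n(u,v)/E=\Theta\big(Q_p,\ np+(\beta,\alpha)\big)+o(1).$$

The matrices $Q_p$ form a compact set of positive definite matrices with determinant less than $\pi^2$. By Lemma 7, continuity and periodicity, the theta term is bounded below by a positive constant. Since $S_n/E$ is bounded, the lemma follows. ∎

### C.3 Completing the proof of Theorem 2

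The polynomial $P_n(u,v)=-G_n(-u,-v)$ has the signs of a separator whenever $|u|,|v|\in[e^{-\lambda n},1]$. It remains to handle the part of $K_0$ where $u$ is close to zero.

Fix $0<\lambda'<\lambda$ and an integer $J$ with $2J(\lambda-\lambda')>\lambda'$. Set $\rho=e^{-\lambda'n}$ and $u_0=e^{-\lambda n}$, and define

$$W(v)=\sum_\nu a_\nu u_0^i\,v^{2\lfloor j/2\rfloor},\qquad \widetilde P(u,v)=(u/u_0)^{2J}P_n(u,v)-2W(v).$$

For $\rho\le|v|\le1$, we have $0<S_n(u_0,v)\le W(v)\le S_n(u_0,v)/\rho$. Also, $S_n$ increases with $|u|$. For large $n$, every point of the three rectangles falls into one of the following cases.

- If $|u|\le u_0$, the point is in $K_0$, and $\widetilde P\le S_n(u_0,v)-2W(v)<0$.
- If $|u|>u_0$ and the point is in $K_{-1}\cup K_0$, then $P_n<0$ by Lemma 8, so $\widetilde P<0$.
- If the point is in $K_1$, then Lemma 8 gives
$$\widetilde P\ge S_n(u_0,v)\big(\theta e^{2J(\lambda-\lambda')n}-2e^{\lambda'n}\big)>0.$$

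Thus $\widetilde P$ is a separator, and $\rho_{n+2J}\le e^{-\lambda'n}$ for all large $n$. Since $J$ does not depend on $n$, we get $\liminf_k\frac1k\log(1/\rho_k)\ge\lambda'$. We may take $\lambda'$ arbitrarily close to $\pi/\sqrt2$. With the inequality of Appendix B, this proves the limit. ∎

## D Lower bounds for boosting

### D.1 A hard distribution

**Lemma 9.** *Let $\rho<\rho_k$. There is $n\ge k$, depending only on $k$ and $\rho$, such that for every $c\in(0,\frac12)$ some distribution on $\{\pm1\}^{2n}\times\{\pm1\}$ has the following properties.*

1. *It has margin $\rho$ with respect to the coordinate functions.*
2. *Every set of $k$ coordinates is jointly independent of $y$.*
3. *$\mathbb P[y=-1]=c$ and $R^*\le2c^2$.*

*Proof.* Let $\Gamma_n=\{-1,-1+\frac2n,\dots,1\}^2$. We claim that, for some $n\ge k$, no polynomial of degree at most $k$ is positive on $K_1\cap\Gamma_n$ and negative on $(K_{-1}\cup K_0)\cap\Gamma_n$.

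Otherwise, normalize such polynomials and take a convergent subsequence. The limit $P\ne0$ satisfies $P\ge0$ on $K_1$ and $P\le0$ on $K_{-1}\cup K_0$. Choose $\rho'\in(\rho,\rho_k)$ and $\varepsilon>0$ with $(1-\varepsilon)\rho'-\varepsilon\ge\rho$, and set

$$\overline P(z)=\int_{[-\varepsilon,\varepsilon]^2}P((1-\varepsilon)z+w)\,dw.$$

If $z$ lies in a rectangle at margin $\rho'$, the arguments of $P$ lie in the corresponding rectangle at margin $\rho$. A non-zero polynomial cannot vanish on a square. Thus $\overline P$ is a separator of degree at most $k$ at margin $\rho'<\rho_k$, a contradiction.

Fix such an $n$, and map each grid point to its vector of monomials of degree at most $k$. The convex hulls of the images of the two finite sets must intersect, since a strictly separating hyperplane would give a forbidden polynomial. Hence there are non-negative measures $\omega_s$ on $K_s\cap\Gamma_n$ such that $\omega_1$ and $\omega_{-1}+\omega_0$ are probability measures with the same moments up to degree $k$.

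Draw $z=(u,v)$ from the distribution proportional to

$$\frac{\omega_1}{2c}+\frac{\omega_{-1}}{2(1-c)}+\frac{\omega_0}{1-2c}.$$

Given $z\in K_s$, draw $y$ with mean $s$. Independently, draw $x$ uniformly among the vectors whose two halves have averages $u$ and $v$. Taking these averages as $(h^*,r^*)$ proves property 1.

Let $\psi$ be a function of at most $k$ coordinates. By symmetrization [18], $\mathbb E[\psi(x)\mid z]$ is a polynomial $p(z)$ of degree at most $k$. By the choice of weights, $\mathbb E[(y-1+2c)\psi(x)]$ is proportional to

$$\int p\,d(\omega_1-\omega_{-1}-\omega_0)=0.$$

Taking $\psi=1$ gives $\mathbb Ey=1-2c$, that is, $\mathbb P[y=-1]=c$. So the binary variable $y$ is uncorrelated with every such $\psi$, which proves property 2. Finally, $c=\mathbb P[y=-1]\ge\frac12\mathbb P[\mu=0]$, so $R^*\le2c^2$. ∎

For $k=1$, the three points of Section 5.1 supply the measures $\omega_s$ at $\rho=\frac13$ itself. The lower bounds for stumps therefore hold at the critical margin too.

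When $\mathbb P[y=-1]=c$, every constant decision has expected loss at least $c$. Hence

$$R(h,r)\ge c\quad\text{whenever }(h(x),r(x))\text{ is independent of }y.\tag{3}$$

### D.2 Proof of Theorem 3

Use the distribution of Lemma 9. Every table is independent of $y$, so by linearity $\mathbb E[(h,r)\mid y]=(\mathbb Eh,\mathbb Er)$ for all $h,r\in\operatorname{span}\mathcal G_k$. Jensen's inequality, applied conditionally on $y$, gives the stated inequality. If $\ell$ is strictly convex, the inequality is strict unless $(h,r)$ is almost surely constant. The span contains the constants, so every minimizer is almost surely constant, and (3) applies. ∎

### D.3 Proof of Theorem 1(b)

Let an instance consist of $M\ge2$ blocks in $\{\pm1\}^{2n}$, and let $\mathcal B$ be the set of its $N=2nM$ coordinates. For $1\le j\le M$, define $\mathcal D_j$ as follows. Block $j$ and the label have the joint law of Lemma 9. The other blocks are independent of them and of each other, and have the same marginal law as block $j$. Each $\mathcal D_j$ has margin $\rho$ and $R^*\le2c^2$.

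Let $\mathcal D_0$ have the same marginals, with all blocks and the label mutually independent. Write $\mathbb P_j$ for probability when the booster runs on a sample from $\mathcal D_j$. Let $E_j$ be the event that some coordinate of block $j$ is revealed. At most $kT$ coordinates are revealed, so

$$\sum_{j=1}^M\mathbb P_0(E_j)\le kT.\tag{4}$$

Fix $j\ge1$. Define the *censored run* by letting the weak learner optimize only over tables that use no coordinate of block $j$, and halting if the booster tries to look up such a coordinate. This run is determined by the collection $Z$ of the booster's random bits, the labels, and the sample values of the other blocks. The actual and censored runs coincide until block $j$ is first revealed.

For a set $S$ of $k$ coordinates in block $j$, let $E_{j,S}$ be the event that one of the following happens in the censored run:

- the booster attempts a lookup in block $j$;
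- at some call, a table whose coordinates in block $j$ all lie in $S$ is preferred to the censored answer, by cost and then by the tie-breaking order.

If $E_j$ occurs, the first call revealing block $j$ witnesses some $E_{j,S}$. If $E_j$ does not occur, the two runs coincide, there is no lookup in block $j$, and every answer is the best among all tables. Then no $E_{j,S}$ occurs. Thus $E_j=\bigcup_SE_{j,S}$.

The event $E_{j,S}$ is determined by $Z$ and the sample values of the coordinates in $S$. By property 2 of Lemma 9, these have the same joint law under $\mathbb P_j$ and $\mathbb P_0$. Therefore

$$\mathbb P_j(E_j)\le\sum_S\mathbb P_j(E_{j,S})=\sum_S\mathbb P_0(E_{j,S})\le\binom{2n}k\mathbb P_0(E_j).$$

By (4), some $j$ satisfies $\mathbb P_j(E_j)\le CT/N$, where $C=2nk\binom{2n}k$. Outside $E_j$, the output pair is a function of the other blocks only. On a fresh example from $\mathcal D_j$, those blocks are independent of the label, and (3) gives $R(h,r)\ge c$. ∎
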